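# Hierarchical Federated Learning with Mobile Users: A Short Proof of the Convergence Rate

Claude

*Autonomous unpublished manuscript*

***Abstract*—Dong, Yang, Feng, and Sun bounded the convergence rate of hierarchical federated learning with mobile users by estimating three errors separately: the disagreement within cells, the disagreement between cells, and the effect of lost connections. We show that all three reduce to one estimate, for a fixed matrix applied to a sum of stochastic gradients. A single scalar inequality then closes the analysis. The proof is elementary and self-contained, covers the same learning rates, and gives constants that are equal or smaller. One term of the original theorem is printed without a factor $\tau_{\mathrm e}^2$ that its own lemmas produce. We prove the theorem with this factor restored, and show that it is false without it.**

## I. Introduction

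Federated learning trains a shared model on data that remain on the users' devices [2]. In hierarchical federated learning (HFL), users report to edge servers, which report less often to a cloud server [3]. A user who changes cell during local training cannot deliver its update. Experiments show that such losses hurt most when the data are heterogeneous [4].

Dong, Yang, Feng, and Sun [1, Theorem 1] explained this effect with a convergence bound for non-convex losses. Their argument has five lemmas. After a sampling formula and a descent inequality, it bounds the time-averaged error within each cell. That bound is then fed into two further estimates, one for the error between cells and one for the error due to mobility.

This nesting is unnecessary, because none of the three errors has to be resolved on its own. Our contributions are as follows:

1) We give a short proof of the theorem of [1]. One estimate (Lemma 2) handles all three errors, and the only unknown left is a number $\delta$ that satisfies $\delta\le\text{const}+\delta/2$.
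2) We correct a misprint in the statement. Its last term needs a factor $\tau_{\mathrm e}^2$, where $\tau_{\mathrm e}$ is the number of local steps. Section IV shows that no factor of smaller order is valid.

### A. Related Works

*1) Convergence of Hierarchical Training:* The closest predecessor of [1] is the analysis of static users by Wang, Wang, Chen, and Ji [5]. It introduced the upward and downward divergences, and it also nests the downward estimate inside the upward one. Partial participation in HFL is studied in [6], for an algorithm with three learning rates, and in [7], for several topologies. We know of no other proof of the bound of [1]. Our comparison with [1] rests on its lemma statements, as its supplementary material was not available to us.

*2) Tools Used in the Proof:* Tracking the average of all local models follows Stich [8] and, under partial participation, Li et al. [9]. The descent step and the splitting of a gradient into heterogeneity, drift, and noise are standard; see [5], [10]. Aggregation is written as a matrix product in [11], [12]. The two orthogonal projections below appear in the work of Rodio et al. [13] on semi-decentralized learning. Lemma 1 is the classical variance formula for sampling without replacement, which [1] also uses, and we reprove it. What this paper adds is the treatment of mobility as a third matrix beside the two projections, with one estimate and one closing inequality for all three.

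## II. System Model

We use the model of [1] and make its probabilistic conventions explicit.

### A. Network Setup

The network has a cloud server, $M$ edge servers (cells), and $N$ users. User $n$ has a loss $F_n:\mathbb R^d\to\mathbb R$. Users carry equal weights, as they do in the aggregation rules of [1], so the objective is

$$f=\frac1N\sum_{n=1}^N F_n,\qquad f^*=\inf f>-\infty. \tag{1}$$

The $q$-th edge interval consists of the steps $\mathcal I_q=\{(q-1)\tau_{\mathrm e},\dots,q\tau_{\mathrm e}-1\}$. During it, cell $m$ serves a set $\mathcal N_m^q$ of users, whose average loss is denoted by $f_m^q$. A cloud interval consists of $\tau_{\mathrm c}$ edge intervals, and we write $\tau=\tau_{\mathrm c}\tau_{\mathrm e}$.

### B. Federated Model Training

*1) Initialization:* All users start from the same model $\bar{\boldsymbol w}^0$. We take it to be deterministic; a random start is handled by conditioning on it.

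*2) Local Updates:* At step $t$, user $n$ computes

$$\boldsymbol w_n^{t+1}\leftarrow\boldsymbol w_n^t-\eta\,g_n(\boldsymbol w_n^t,\xi_n^t). \tag{2}$$

Given the past, the mini-batches $\xi_n^t$ are independent across users, and $g_n$ is an unbiased estimate of $\nabla F_n$.

*3) Edge Aggregation:* At the end of interval $q$, cell $m$ averages the models of the users who stayed, namely $\mathcal S_m^q=\mathcal N_m^q\cap\mathcal N_m^{q+1}$. Every user in $\mathcal N_m^{q+1}$ adopts this average.

*4) Cloud Aggregation:* After every $\tau_{\mathrm c}$ edge aggregations, the cell models are averaged with weights $N_m/N$, where $N_m$ is the size of cell $m$. Every user adopts the result. This is the rule defined in [1, eq. (5)]. The restatement in [1, eq. (11)] agrees with it when all cells have the same staying probability.

We write $\boldsymbol w_n^t$ for the model after any aggregation at time $t$, and set $\bar{\boldsymbol w}^t=\frac1N\sum_n\boldsymbol w_n^t$.

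### C. User Mobility Model

As in the steady-state analysis of [1], the sizes $N_m=|\mathcal N_m^q|$ and $K_m=|\mathcal S_m^q|\ge1$ are fixed, and $p_m=K_m/N_m$ is the staying probability. Let $\mathcal H_q$ be the history up to and including the last local step of interval $q$, before its departures. Given $\mathcal H_q$, the set $\mathcal S_m^q$ is a uniformly random $K_m$-subset of $\mathcal N_m^q$. This is the sampling law behind [1, Lemma 1].

Departures from different cells may be dependent, and departing users may be reassigned in any way that preserves the cell sizes. Put

$$c_m=\frac{1/p_m-1}{N_m-1}, \tag{3}$$

with $c_m=0$ if $N_m=1$. Since $1\le K_m\le N_m$, we have $0\le c_m\le1$.

### D. Mobility as an Additive Perturbation

Stack the models as the rows of $W^t\in\mathbb R^{N\times d}$, and the stochastic gradients as the rows of $G^t$. We attach rows to cells. Cell $m$ owns a fixed block of $N_m$ rows, which its current users occupy in order of their indices. Reassigning the rows at the start of an interval does not change $W^t$, because all users in a cell then hold the same model.

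Three $N\times N$ matrices describe the averaging:

- $J$ replaces each row by the mean of all rows.
- $P=\operatorname{diag}(P_1,\dots,P_M)$ replaces each row by the mean of its block.
- $S_q$ replaces each row by the mean over the staying users of its block.

The matrices $J$ and $P$ are fixed orthogonal projections, with $JP=PJ=J$ and $PS_q=S_q$.

For a set $\mathcal I$ of steps, write $G_{\mathcal I}=\sum_{k\in\mathcal I}G^k$, and likewise for other sequences. The matrix $W$ at the start of interval $q$ is constant on blocks, so $S_qW=W$. Local training and edge aggregation therefore turn it into

$$S_q(W-\eta G_{\mathcal I_q})=W-\eta PG_{\mathcal I_q}-\eta R_q,\qquad R_q:=(S_q-P)G_{\mathcal I_q}. \tag{4}$$

Cloud aggregation, when it occurs, multiplies this by $J$. Lost connections thus enter only through $R_q$.

## III. Convergence Analysis

The assumptions are those of [1].

**Assumption 1 (Smoothness):** *Every $\nabla F_n$ is $L$-Lipschitz.*

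**Assumption 2 (Gradient Noise):** *For all $n$ and $\boldsymbol w$, we have $\mathbb E_\xi\|g_n(\boldsymbol w,\xi)-\nabla F_n(\boldsymbol w)\|^2\le\sigma^2$.*

**Assumption 3 (Downward and Upward Divergence):** *For every interval $q$, every cell $m$, and all $\boldsymbol w$,*

$$\frac1{N_m}\sum_{n\in\mathcal N_m^q}\|\nabla F_n(\boldsymbol w)-\nabla f_m^q(\boldsymbol w)\|^2\le\epsilon_m^2,\qquad \sum_{j=1}^M\frac{N_j}{N}\|\nabla f_j^q(\boldsymbol w)-\nabla f(\boldsymbol w)\|^2\le\epsilon^2 .$$

We measure random $N\times d$ matrices in the Hilbert norm $\|X\|_N^2=\frac1N\mathbb E\|X\|_F^2$. By induction on $t$, Assumptions 1 and 2 make $\|W^t\|_N$ and $\|G^t\|_N$ finite.

Split $G^t=H^t+D^t+Z^t$, where the rows occupied by user $n$ are, respectively,

$$\nabla F_n(\bar{\boldsymbol w}^t),\qquad \nabla F_n(\boldsymbol w_n^t)-\nabla F_n(\bar{\boldsymbol w}^t),\qquad g_n(\boldsymbol w_n^t,\xi_n^t)-\nabla F_n(\boldsymbol w_n^t).$$

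By Assumption 1, the drift $D^t$ satisfies

$$\|D^t\|_N\le L\,\|(I-J)W^t\|_N. \tag{5}$$

The analysis uses three fixed symmetric matrices $Q$, each with a window length $\ell$ and a heterogeneity level $h^2$:

| Error | $Q$ | $\ell$ | $\operatorname{tr}Q^2$ | $h^2$ |
|---|---|---|---|---|
| downward | $Q_{\mathrm d}=I-P$ | $\tau_{\mathrm e}$ | $N-M$ | $\sum_m\frac{N_m}{N}\epsilon_m^2$ |
| upward | $Q_{\mathrm u}=P-J$ | $\tau$ | $M-1$ | $\epsilon^2$ |
| mobility | $Q_{\mathrm s}=\operatorname{diag}\big(\sqrt{c_m}\,(I-P_m)\big)$ | $\tau_{\mathrm e}$ | $\sum_m(1/p_m-1)$ | $\sum_m\frac{N_m}{N}c_m\epsilon_m^2$ |

Each $Q$ has operator norm at most $1$. Assumption 3, applied at $\bar{\boldsymbol w}^t$, gives $\|QH^t\|_N\le h$ in each case. For each line of the table, define

$$\Gamma=\frac{\sigma^2}{N}\operatorname{tr}Q^2+3\ell h^2, \tag{6}$$

and call the three values $\Gamma_{\mathrm d}$, $\Gamma_{\mathrm u}$, and $\Gamma_{\mathrm s}$.

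The first lemma explains the last line of the table.

**Lemma 1:** *We have $\mathbb E[R_q\mid\mathcal H_q]=0$ and $\|R_q\|_N=\|Q_{\mathrm s}G_{\mathcal I_q}\|_N$.*

*Proof:* See Appendix A. ■

The next lemma is the estimate shared by the three errors.

**Lemma 2:** *For each line of the table and each fixed set $\mathcal I$ of at most $\ell$ steps,*

$$\|QG_{\mathcal I}\|_N^2\le2\ell\,\Gamma+3\ell\sum_{k\in\mathcal I}\|QD^k\|_N^2. \tag{7}$$

*Proof:* See Appendix B. ■

By (4) and (5), the drift is controlled by the left side of (7). It also appears on the right side, so it can be bounded in terms of itself.

**Lemma 3:** *Let $0<\eta\le\frac1{2\sqrt6L\tau}$ and $T\ge1$. Then $\delta:=\max_{0\le t<T}\|D^t\|_N^2$ satisfies*

$$\delta\le\eta^2L^2\big(4\tau_{\mathrm e}\Gamma_{\mathrm d}+8\tau\Gamma_{\mathrm u}+8\tau\Gamma_{\mathrm s}\big). \tag{8}$$

*Proof:* See Appendix C. ■

The usual descent step now yields the convergence rate.

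**Theorem 1:** *Under Assumptions 1–3, let $0<\eta\le\frac1{2\sqrt6L\tau_{\mathrm c}\tau_{\mathrm e}}$. For every $T\ge1$,*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\bar{\boldsymbol w}^t)\|^2\le\frac{2(f(\bar{\boldsymbol w}^0)-f^*)}{\eta T}+\frac{\eta L\sigma^2}{N}+4\eta L\Gamma_{\mathrm s}+8\eta^2L^2\Big(\tau\Gamma_{\mathrm u}+\frac{\tau_{\mathrm e}}2\Gamma_{\mathrm d}\Big). \tag{9}$$

*In particular, the left side is at most*

$$\begin{aligned}&\frac{2(f(\bar{\boldsymbol w}^0)-f^*)}{\eta T}+\frac{\eta L\sigma^2}{N}+\frac{4\eta L}{N}\sum_{m=1}^M\Big(\frac1{p_m}-1\Big)\Big(\sigma^2+3\tau_{\mathrm e}\frac{N_m}{N_m-1}\epsilon_m^2\Big)\\&+8\eta^2L^2\Bigg(\frac{2\tau\sigma^2}{N}\sum_{m=1}^M\frac1{p_m}\Big(1-\frac{N_m}N\Big)+3\tau^2\epsilon^2+\frac43\sigma^2\Big(1-\frac MN\Big)\tau_{\mathrm e}+4\tau_{\mathrm e}^2\sum_{m=1}^M\frac{N_m}N\epsilon_m^2\Bigg),\end{aligned} \tag{10}$$

*where a cell with $N_m=1$ contributes zero to the first sum.*

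*Proof:* See Appendix D. ■

**Remark 1:** *Bound (10) is [1, Theorem 1], except that its last term is printed there without $\tau_{\mathrm e}^2$. The omission is a misprint. Substituting Lemmas 3–5 of [1] into Lemma 2 of [1], with their denominators bounded below by $1/2$, gives exactly (10).*

## IV. An Example

We show that the factor $\tau_{\mathrm e}^2$ in the last term of (10) cannot be replaced by any $\kappa=o(\tau_{\mathrm e}^2)$. This includes the printed value $\kappa=1$.

Take one cell with two static users and exact gradients, so $M=1$, $N=2$, $p_1=1$, and $\sigma=\epsilon=0$. Let $d=1$ and $\phi(w)=\max\{-1,\min\{w,1\}\}$, and choose losses with

$$F_1'(w)=-1,\qquad F_2'(w)=1+\phi(w).$$

Then $f'=\phi/2$, and the assumptions hold with $L=1$ and $\epsilon_1=3/2$. Start at the minimizer $\bar w^0=0$. Set $\tau_{\mathrm c}=1$, $T=\tau_{\mathrm e}$, and $\eta=1/(5\tau_{\mathrm e})$, which is an admissible learning rate.

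For $t<T$, the iterates are $w_1^t=\eta t$ and $w_2^t=(1-\eta)^t-1$, and both lie in $[-1,1]$. As $\tau_{\mathrm e}\to\infty$,

$$\frac1T\sum_{t<T}f'(\bar w^t)^2=\frac1{16\tau_{\mathrm e}}\sum_{t<\tau_{\mathrm e}}\big((1-\eta)^t-1+\eta t\big)^2\longrightarrow\frac1{16}\int_0^1\Big(e^{-x/5}-1+\frac x5\Big)^2dx>0.$$

Every term of (10) except the last vanishes. With $\kappa$ in place of $\tau_{\mathrm e}^2$, the last term equals $72\kappa/(25\tau_{\mathrm e}^2)$, which tends to $0$. The modified bound therefore fails for large $\tau_{\mathrm e}$.

## V. Conclusion

Once rows are attached to cells, the downward, upward, and mobility errors of HFL are three instances of one estimate. Gradient noise enters through the trace of $Q^2$, and heterogeneity enters through the action of $Q$ on the local gradients. This gives the corrected theorem of [1] over its full range of learning rates, with one scalar inequality in place of the nested error bounds.

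## Appendix A: Proof of Lemma 1

Condition on $\mathcal H_q$, which fixes $G_{\mathcal I_q}$, and let $B$ be the $m$-th block of $S_q$. Each user stays with probability $K_m/N_m$, so $\mathbb EB=P_m$. This proves the first claim.

The matrix $\mathbb E[(B-P_m)^\top(B-P_m)]$ is invariant under permutations of the users and annihilates the constant vector. It is therefore a multiple of $I-P_m$. Its trace is

$$\mathbb E\|B\|_F^2-\|P_m\|_F^2=\frac{N_m}{K_m}-1,$$

so it equals $c_m(I-P_m)$. Since $S_q-P$ is block diagonal, $\mathbb E[(S_q-P)^\top(S_q-P)]=Q_{\mathrm s}^2$. This proves the second claim. ■

## Appendix B: Proof of Lemma 2

Since $\frac12+\frac16+\frac13=1$, the Cauchy–Schwarz inequality gives

$$\|QG_{\mathcal I}\|_N^2\le2\|QZ_{\mathcal I}\|_N^2+6\|QH_{\mathcal I}\|_N^2+3\|QD_{\mathcal I}\|_N^2.$$

Given the past, the rows of $Z^k$ are independent and centered. Noise vectors from different rows or different steps are thus uncorrelated, and $\|QZ_{\mathcal I}\|_N^2\le\ell\sigma^2\operatorname{tr}(Q^2)/N$. The triangle and Cauchy–Schwarz inequalities give $\|QH_{\mathcal I}\|_N^2\le\ell^2h^2$ and $\|QD_{\mathcal I}\|_N^2\le\ell\sum_{k\in\mathcal I}\|QD^k\|_N^2$. Substituting these three bounds proves (7). ■

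## Appendix C: Proof of Lemma 3

Fix $t<T$. Let $s$ and $r$ be the largest multiples of $\tau$ and of $\tau_{\mathrm e}$, respectively, that do not exceed $t$. No cloud aggregation occurs at a time in $(s,t]$, so (4) gives

$$W^t=W^s-\eta\Big(PG_{[s,r)}+\sum_qR_q+G_{[r,t)}\Big).$$

Here $q$ runs over the at most $\tau_{\mathrm c}-1$ intervals contained in $[s,r)$. All rows of $W^s$ are equal, and $PR_q=R_q$. Hence

$$(I-J)W^t=-\eta\,Q_{\mathrm d}G_{[r,t)}-\eta\,Q_{\mathrm u}\Big(G_{[s,t)}+\sum_qR_q\Big).$$

The two terms are orthogonal because $Q_{\mathrm d}Q_{\mathrm u}=0$. The $R_q$ are mutually orthogonal because they are martingale differences by Lemma 1. Using (5), Lemma 1, and then Lemma 2 with $\|QD^k\|_N^2\le\delta$, we obtain

$$\begin{aligned}\|D^t\|_N^2&\le\eta^2L^2\Big(\|Q_{\mathrm d}G_{[r,t)}\|_N^2+2\|Q_{\mathrm u}G_{[s,t)}\|_N^2+2\sum_q\|Q_{\mathrm s}G_{\mathcal I_q}\|_N^2\Big)\\&\le\eta^2L^2\big(2\tau_{\mathrm e}\Gamma_{\mathrm d}+4\tau\Gamma_{\mathrm u}+4\tau\Gamma_{\mathrm s}\big)+\eta^2L^2\big(3\tau_{\mathrm e}^2+6\tau^2+6(\tau_{\mathrm c}-1)\tau_{\mathrm e}^2\big)\delta.\end{aligned}$$

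The coefficient of $\delta$ is at most $12\eta^2L^2\tau^2\le\frac12$. Take the maximum over $t<T$ and subtract the finite quantity $\delta/2$ to get (8). ■

## Appendix D: Proof of Theorem 1

Let $R^t=R_q$ if $t$ is the last step of $\mathcal I_q$, and let $R^t=0$ otherwise. Let $\boldsymbol a=\nabla f(\bar{\boldsymbol w}^t)$, $\boldsymbol e$, $\boldsymbol z$, and $\boldsymbol\rho$ be the means of the rows of $H^t$, $D^t$, $Z^t$, and $R^t$. Both $P$ and $J$ preserve the mean of the rows, so (2) and (4) give

$$\bar{\boldsymbol w}^{t+1}=\bar{\boldsymbol w}^t-\eta(\boldsymbol a+\boldsymbol e+\boldsymbol z+\boldsymbol\rho).$$

The history before step $t$ determines $\boldsymbol a$ and $\boldsymbol e$. Given that history, $\boldsymbol z$ is centered, with second moment at most $\sigma^2/N$. Given also the mini-batches of step $t$, the vector $\boldsymbol\rho$ is centered by Lemma 1. Moreover, $\mathbb E\|\boldsymbol\rho\|^2\le\|R^t\|_N^2$. Since $f$ is $L$-smooth,

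$$\mathbb Ef(\bar{\boldsymbol w}^{t+1})\le\mathbb Ef(\bar{\boldsymbol w}^t)-\eta\,\mathbb E\langle\boldsymbol a,\boldsymbol a+\boldsymbol e\rangle+\frac{\eta^2L}2\Big(\mathbb E\|\boldsymbol a+\boldsymbol e\|^2+\frac{\sigma^2}N+\|R^t\|_N^2\Big).$$

Now use $\eta L\le1$, the identity $\|\boldsymbol a+\boldsymbol e\|^2-2\langle\boldsymbol a,\boldsymbol a+\boldsymbol e\rangle=\|\boldsymbol e\|^2-\|\boldsymbol a\|^2$, and $\mathbb E\|\boldsymbol e\|^2=\|JD^t\|_N^2$. Summing over $t$ gives

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(\bar{\boldsymbol w}^t)\|^2\le\frac{2(f(\bar{\boldsymbol w}^0)-f^*)}{\eta T}+\frac{\eta L\sigma^2}N+\frac1T\sum_{t<T}\Big(\|JD^t\|_N^2+\eta L\|R^t\|_N^2\Big). \tag{11}$$

At most $T/\tau_{\mathrm e}$ edge intervals are completed by time $T$, so Lemmas 1 and 2 give

$$\sum_{t<T}\|R^t\|_N^2\le2T\,\Gamma_{\mathrm s}+3\tau_{\mathrm e}\sum_{t<T}\|Q_{\mathrm s}D^t\|_N^2.$$

We have $3\eta L\tau_{\mathrm e}\le1$ and $J+Q_{\mathrm s}^2\preceq J+(I-P)\preceq I$. The last term of (11) is therefore at most

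$$2\eta L\Gamma_{\mathrm s}+\frac1T\sum_{t<T}\Big(\|JD^t\|_N^2+\|Q_{\mathrm s}D^t\|_N^2\Big)\le2\eta L\Gamma_{\mathrm s}+\delta.$$

Lemma 3 and $8\eta L\tau\le2$ now prove (9).

For (10), note that $4\eta L\Gamma_{\mathrm s}$ is exactly its third term, and that

$$\tau\Gamma_{\mathrm u}+\frac{\tau_{\mathrm e}}2\Gamma_{\mathrm d}=\frac{\tau\sigma^2}N(M-1)+3\tau^2\epsilon^2+\frac12\sigma^2\Big(1-\frac MN\Big)\tau_{\mathrm e}+\frac32\tau_{\mathrm e}^2\sum_{m=1}^M\frac{N_m}N\epsilon_m^2.$$

Since $M-1=\sum_m(1-N_m/N)$ and $p_m\le1$, each of these four terms is at most its counterpart in (10). ■
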